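# APPROXIMATION LIMITS OF DISCRIMINATIVE EXEMPLAR CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discriminative Exemplar Clustering (DEC) minimizes an exemplar cost plus $\lambda$ times a cut, both computed from one normalized Gaussian similarity. It was proposed with a belief propagation solver that has no guarantee. In this paper we determine, up to a constant factor as $\lambda\to0$, how well any efficient algorithm can minimize this objective. Randomized rounding achieves expected ratio $O(1/(\lambda\ln(1/\lambda)))$, and improving the order of this ratio is NP-hard even for data in $\mathbb R^3$. We also find a sharp threshold for the cost per point. If the optimum on $n$ points is at most $\varepsilon n$ with $\varepsilon\le1/16$, expected cost $(1/e+5\sqrt\varepsilon)n$ is achievable. Reaching cost below $(1/e-\varepsilon)n$ is NP-hard when $\lambda$ is small enough and the dimension is unrestricted. For fixed $\lambda\in[0.2,1]$, the range in which DEC was run, our ratio is at most $2.8$, while synchronous belief propagation from zero messages can have ratio $\Omega(n)$.

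***Index Terms*—** Exemplar-based Clustering, Hardness of Approximation, Randomized Rounding

## 1. INTRODUCTION

Exemplar-based clustering describes each cluster by one of its own members, with Affinity Propagation [1] as the best known method. Yang, Liang and Huang [2] add a cut term derived from an error bound for the plug-in classifier, and call the resulting model DEC. [3] and [4] develop closely related models. These works optimize by message passing, and we know of no earlier approximation guarantee or hardness result for the DEC objective.

On the other hand, the two ingredients of DEC are well understood separately. Without the cut term it is a facility location problem, which [5] approximates within $O(\log n)$. Without the requirement that an exemplar belong to its own cluster, it is a uniform metric labeling problem. [6] approximates that problem within $2$, and [7] relates its hardness to integrality gaps. [8] studies multiway cuts in which the terminals are chosen from candidate sets. Lower bounds for such problems do not transfer directly, because their costs can be chosen freely, while all costs in DEC come from a single Gaussian kernel matrix.

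We show that the combination is much harder than either ingredient. The best achievable ratio has order $1/(\lambda\ln(1/\lambda))$ for small fixed $\lambda$ in every dimension $d\ge3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When $\lambda$ is part of the input, even a ratio that is a small power of $n$ is NP-hard. The reason is that strongly tied points must share a cluster, so at most one of them can be an exemplar. This turns DEC into a coverage problem with group constraints, of the kind studied in [9].

Our first algorithm is the exponential clock rounding of [10] followed by a repair step. The second uses a new rounding, related in spirit to contention resolution [11]. The hard coverage instances come from [12], in a form close to [13]. Our contribution to the lower bounds is their realization by actual data sets under the DEC similarity.

## 2. THE MODEL

### 2.1. Discriminative Exemplar Clustering

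Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be the data, with repetitions allowed, and let $h$ be the bandwidth. Put $W_{lm}=\exp(-\|\mathbf x_l-\mathbf x_m\|^2/2h^2)$ and $D_l=\sum_mW_{lm}$. The similarity and dissimilarity of [2] are
$$G_{lm}=\frac{nW_{lm}}{\sqrt{D_lD_m}},\qquad S_{lm}=e^{-G_{lm}}.$$
A labeling $\mathbf c$ gives each point $l$ an exemplar $c_l$. It is *consistent* if $c_{c_l}=c_l$ for all $l$. DEC minimizes
$$\Psi(\mathbf c)=\sum_lS_{l,c_l}+2\lambda\sum_{l<m}G_{lm}\mathbb 1_{\{c_l\ne c_m\}}\tag{1}$$
over consistent labelings. This is objective (10) of [2], which sums over ordered pairs. Write $\mathrm{OPT}$ for the minimum. A single cluster shows that $\mathrm{OPT}\le n$.

Since $G_{lm}\le n$, we have $\Psi\ge ne^{-n}$. Polynomially many bits therefore determine all costs to negligible relative error, and we ignore rounding of real numbers. We use the function
$$\varphi(t)=\min_{g\ge0}\,(e^{-g}+tg),$$
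which equals $t\ln(e/t)$ for $0<t\le1$.

### 2.2. Optimization by Rounding a Linear Program

Take variables $p_{lj}\ge0$ with $\sum_jp_{lj}=1$ and $p_{lj}\le p_{jj}$, and put $\delta_{lm}=\frac12\sum_j|p_{lj}-p_{mj}|$. The linear program
$$\mathrm{LP}=\min_p\ \sum_{l,j}S_{lj}p_{lj}+2\lambda\sum_{l<m}G_{lm}\delta_{lm}\tag{2}$$
is the relaxation of [6] with the consistency constraint added. Every consistent labeling is feasible, so $\mathrm{LP}\le\mathrm{OPT}$. Fix an optimal $p$.

#### 2.2.1. The Approximation Ratio

**Theorem 1.** *(Ratio Guarantee) For every data set and every $\lambda>0$, a randomized polynomial-time algorithm finds a consistent labeling with $\mathbb E\Psi\le\alpha\,\mathrm{OPT}$, where $\alpha=2+1/\varphi(2\lambda)$. One may also take $\alpha=2.8$ if $\lambda\ge0.2$, and $\alpha=2.2$ if $\lambda\ge1$.*

*Proof.* Each stated value of $\alpha$ is at least $2$ and satisfies
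$$\alpha e^{-g}+2\lambda(\alpha-2)g\ge1\quad\text{for all }g\ge0.\tag{3}$$
For the first, the left side is at least $(\alpha-2)\varphi(2\lambda)=1$. For the others it is at least $0.32(1+\ln8.75)>1$ and $0.4(1+\ln5.5)>1$.

Draw independent standard exponential variables $Z_j$, and let $a_l=\arg\min_jZ_j/p_{lj}$. The clusters are the nonempty sets $\{l:a_l=j\}$. Such a cluster takes $j$ as exemplar if it contains $j$, and otherwise takes any of its members. The result is consistent.

We have $\Pr[a_l=j]=p_{lj}$. For $p_{lj},p_{mj}>0$, conditioning on $Z_j$ gives
$$\Pr[a_l=a_m=j]=\Big(\sum_k\max\Big\{\frac{p_{lk}}{p_{lj}},\frac{p_{mk}}{p_{mj}}\Big\}\Big)^{-1}\ge\frac{\min\{p_{lj},p_{mj}\}}{1+\delta_{lm}}.$$
Summing over $j$ yields $\Pr[a_l\ne a_m]\le2\delta_{lm}$. Taking $m=j$ and using $p_{lj}\le p_{jj}$ yields $\Pr[a_l=j,\ a_j\ne j]\le p_{lj}\delta_{lj}$. On this last event the repair raises the cost of $l$ by at most $1-S_{lj}$.

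Fix $l<m$. Write $g=G_{lm}$, $\delta=\delta_{lm}$ and $s=p_{lm}+p_{ml}$, and note that $s\le p_{mm}+p_{ml}\le1$. This pair contributes $se^{-g}+2\lambda g\delta$ to (2). It contributes at most
$$se^{-g}+s\delta(1-e^{-g})+4\lambda g\delta$$
to $\mathbb E\Psi$. By (3) and $s,\delta\le1$, the middle term is at most $(\alpha-1)se^{-g}+2\lambda(\alpha-2)g\delta$. Each pair thus loses a factor of at most $\alpha$, and the diagonal terms $S_{ll}p_{ll}$ lose nothing. ∎

#### 2.2.2. The Cost per Point

Theorem 1 deteriorates as $\lambda\to0$. The next guarantee does not depend on $\lambda$.

**Theorem 2.** *(Cost Guarantee) Let $0<\varepsilon\le1/16$. For every data set and every $\lambda>0$ with $\mathrm{OPT}\le\varepsilon n$, a randomized algorithm with expected time polynomial in the input size and $1/\varepsilon$ finds a consistent labeling with $\mathbb E\Psi\le(1/e+5\sqrt\varepsilon)n$.*

*Proof.* Let $T=\varepsilon^{-1/2}\ge4$. For each $j$, draw an independent Poisson process of rate $T$ on $[0,1]$, and call each of its points $\theta$ a *mark* $(j,\theta)$. The *signature* $\Pi_l$ is the set of marks $(j,\theta)$ with $\theta<p_{lj}$. Its size is Poisson with mean $T$. Points with equal signatures form a *class*, and each class receives one exemplar as follows.

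1. Each class with a nonempty signature independently draws a uniform mark $(j,\theta)$ from it. If $j$ belongs to the class, then $j$ is *open* and the class takes $j$.
2. Each remaining class whose signature contains a mark $(j,\theta)$ with $j$ open takes such a $j$.
3. Every other class *fails* and takes one of its own members.

The result is consistent. A pair is cut only if its signatures differ, which has probability at most $2T\delta_{lm}$. A point $l$ that does not fail pays at most $\sum_{(j,\theta)\in\Pi_l}S_{lj}$, a sum with mean $T\sum_jS_{lj}p_{lj}$. Hence
$$\mathbb E\Psi\le2T\,\mathrm{LP}+\sum_l\Pr[l\text{ fails}].\tag{4}$$

Because $p_{lj}\le p_{jj}$, a mark $(j,\theta)\in\Pi_l$ also lies in $\Pi_j$. Given the marks, the class of $j$ draws it with probability $1/|\Pi_j|$, and then $l$ does not fail. These events are disjoint within a class and independent across classes. Therefore
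$$\Pr[l\text{ fails}]\le\mathbb Ee^{-Y},\qquad Y=\sum_{(j,\theta)\in\Pi_l}\frac1{|\Pi_j|}.$$

The Mecke formula [14, Ch. 4] computes the mean of a sum over distinct Poisson points by inserting those points into the process and integrating against the intensity. With $P$ Poisson of mean $T$, it gives
$$\mathbb EY=T\,\mathbb E\frac1{1+P}=1-e^{-T},\qquad\mathbb EY^2\le(T+T^2)\,\mathbb E\frac1{(1+P)^2}.$$
For the off-diagonal terms of $Y^2$ we used that inserting a second mark can only enlarge a signature, and then the Cauchy–Schwarz inequality. Moreover,
$$\mathbb E\frac1{(1+P)^2}\le\mathbb E\Big[\frac1{(P+1)(P+2)}+\frac3{(P+1)(P+2)(P+3)}\Big]\le\frac1{T^2}+\frac3{T^3}.$$
Thus $\mathbb E(Y-1)^2\le4/T+3/T^2+2e^{-T}$. Taylor's theorem gives $e^{-y}\le e^{-1}(2-y)+(y-1)^2/2$ for $y\ge0$, so $\mathbb Ee^{-Y}\le1/e+3/T$ when $T\ge4$. Substituting in (4) proves the theorem. ∎

### 2.3. Optimization by Belief Propagation

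The solver of [2] iterates
$$\mu^{t+1}_{lm}(b)=\min_a\Big(S_{la}+\sum_{i\ne l,m}\mu^t_{il}(a)+\tau G_{lm}\mathbb 1_{\{a\ne b\}}\Big),$$
where $b=l$ forces $a=l$, and $a=m$ is allowed only if $b=m$. It outputs $c_l\in\arg\min_a\big(S_{la}+\sum_{i\ne l}\mu^t_{il}(a)\big)$. The update printed in [2] has $\tau=1$, while (1) corresponds to $\tau=2\lambda$. We take the complete graph, synchronous updates and $\mu^0=0$.

**Proposition 1.** *(Failure of Belief Propagation) Let $0<\tau\le2$. For every even $n\ge6$ there are $n$ points on the line such that, after any number of iterations, the output is inconsistent or costs at least $\lambda n^2/20\ge(\lambda n/20)\,\mathrm{OPT}$.*

*Proof.* Take two piles of $k=n/2$ coincident points, with $W=1/19$ between the piles. Then $G=1.9$ within a pile and $G=0.1$ across. Put $s=e^{-0.1}-e^{-1.9}>0.75$.

We claim that, up to an additive constant, $\mu^t_{lm}(b)=0$ for $b$ in the pile of $l$. For $b$ in the other pile, it equals $P_t$ if $l$ and $m$ share a pile and $Q_t$ otherwise, where $P_t\ge3Q_t\ge0$. This holds at $t=0$.

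Given the claim at time $t$, the first two terms of the update depend only on the pile of $a$. They favor the pile of $l$ by $\Delta=s+(k-2)P_t-kQ_t$ or by $\Delta=s+(k-1)(P_t-Q_t)$, and in both cases $\Delta\ge s$. The choices $a=b$ and $a=l$ are always allowed, so the new message is $0$ on the pile of $l$ and $\min\{\Delta,\tau G_{lm}\}$ on the other. Hence $Q_{t+1}=0.1\tau$ and $P_{t+1}\ge\min\{s,1.9\tau\}\ge3Q_{t+1}$, which proves the claim.

By the same computation, every point strictly prefers an exemplar in its own pile. All $k^2$ cross pairs are cut, at cost $0.2\lambda k^2=\lambda n^2/20$. ∎

In this example the two piles are the natural clusters, yet separating them costs more than a single cluster once $\lambda>20/n$. A lower objective therefore need not mean a better clustering. The example also shows why small $\lambda$ matters on large data sets.

## 3. HARDNESS RESULTS

**Theorem 3.** *(The Ratio Is Optimal) There are constants $\kappa,\kappa',\lambda_0>0$ such that, for every fixed $\lambda\in(0,\lambda_0]$ and data in $\mathbb R^3$, it is NP-hard to distinguish*
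$$\mathrm{OPT}\le8\lambda\ln(1/\lambda)\,n\qquad\text{from}\qquad\mathrm{OPT}\ge\kappa n.$$
*If $\lambda$ is part of the input, approximating $\mathrm{OPT}$ within $n^{\kappa'}$ is NP-hard in $\mathbb R^3$.*

**Theorem 4.** *(The Constant $1/e$ Is Optimal) For every $\varepsilon\in(0,1/16]$ and every sufficiently small fixed $\lambda>0$, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon n$ from $\mathrm{OPT}\ge(1/e-\varepsilon)n$ for data of unrestricted dimension.*

**Theorem 5.** *(All Balancing Parameters) For every fixed $\lambda>0$, DEC in $\mathbb R^3$ is NP-hard to approximate within some constant greater than $1$. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant below $1.2325$.*

Our data sets have $h=1$. The default bandwidth of [2] is the variance of the pairwise distances. If that variance is $v$, scaling the data and the bandwidth by $1/v$ preserves $G$ and makes the bandwidth equal to its default. All three theorems therefore hold at the default bandwidth.

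### 3.1. Data Sets

Fix $\beta\in(0,1)$. Call two locations *near* if their squared distance is at most $1-\beta$, and *far* if it is at least $1+\beta$. A *layout* consists of $N$ *sites* in $\mathbb R^d$ with positive integer masses $w_u$ of total $M$, a partition of the sites into *blocks*, and a set of pairs called *links*. We require:

**(A)** Distinct sites have squared distance at least $\beta$, and each block is connected by near pairs.

**(B)** Linked sites lie in different blocks at distance $1$. The product of their masses is the same number $r$ for every link.

**(C)** An unlinked pair in different blocks is far. An unlinked pair that includes a site of mass greater than $1$ is near or far.

An *ideal labeling* is a consistent map $c$ from sites to sites that is constant on blocks. Given $g>0$, let $s(u,v)$ be $0$ for near pairs, $e^{-g}$ for links, and $1$ for far pairs. Let $\mathrm{OPT}^*$ be the minimum over ideal labelings of
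$$\sum_{u:\,w_u>1}w_u\,s(u,c(u))+2\lambda gr\cdot\#\{\text{links }uv:\ c(u)\ne c(v)\}.$$

**Lemma 1.** *Let $B\ge\max\{2,M,g,1/g,\lambda,1/\lambda\}$ be an integer. For fixed $\beta$, in time polynomial in $B$ and the size of the layout, one can construct an integer $K$ and a data set of $n=KM$ points in $\mathbb R^d$ with $|\mathrm{OPT}/K-\mathrm{OPT}^*|\le N+1$.*

*Proof.* Put $K=B^{2+\lceil12/\beta\rceil}$ and $\zeta=g\sqrt r/n$. Then $1/B\le n\zeta\le B^2$ and $\zeta\le\zeta^\beta\le B^{-12}$. Place $w_u$ points at each site $u$, and take $K$ translated copies at mutual distance at least $2$. Scale everything by $\sqrt{2\ln(1/\zeta)}$, so that a pair at squared distance $a$ before scaling has $W=\zeta^a$.

A point $l$ at site $u$ has $w_u\le D_l\le w_u+M\zeta^\beta+n\zeta^4\le w_u+B^{-10}$. Consequently:

- Near pairs have $G\ge n\zeta^{1-\beta}/(2B)\ge B^9$.
- Linked pairs have $g-B^{-9}\le G\le g$.
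- The sum of $G_{lm}$ over all $m$ far from $l$, including other copies, is at most $Mn\zeta^{1+\beta}+n^2\zeta^4\le B^{-8}$.

In particular, $S$ is within $B^{-8}$ of $s$ on all three kinds of pairs.

For the upper bound, repeat an optimal ideal labeling in every copy, using one fixed point at each exemplar site. Sites of mass $1$ add at most $N$ per copy. By (C), every cut pair is linked or far, so the other errors total at most $(1+\lambda)MB^{-8}\le1$ per copy.

For the lower bound, take any consistent labeling. Charge each copy for the exemplar costs of its points and for the cut pairs inside it. A copy with a cut near pair pays at least $2\lambda B^9\ge M\ge\mathrm{OPT}^*$.

In any other copy the labeling is constant on blocks. Map each site to the site of its exemplar if that exemplar lies in the copy. Map all remaining sites to one of themselves, noting that their points were already paying at least $1-B^{-8}$ each. This gives an ideal labeling that cuts no additional link. The copy therefore pays at least $\mathrm{OPT}^*-MB^{-8}-\lambda M^2B^{-9}\ge\mathrm{OPT}^*-1$. ∎

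A *cover system* consists of *candidates*, partitioned into *groups*, and a list of $J$ *elements*. Each element is a set of at most $f$ candidates, where $f\ge2$. A *selection* contains at most one candidate from each group, and it *covers* the elements that it meets.

A layout *$(k,b)$-represents* the system if the following hold.

- It has one block for each group, containing the candidates of that group as sites, and one block for each element, containing $k$ sites called its *clients*. There are no other blocks.
- Clients have mass $r\ge2$ and all other sites have mass $1$.
- The links are exactly the pairs formed by a client and a candidate of its element.
- No site is near more than $b$ clients of one element.

The geometry does not depend on $r$, which we may choose.

**Lemma 2.** *Given such a layout, $\xi\in(0,1)$ and $0<\lambda\le1/(4(f-1))$, one can construct a data set in the same dimension with the following properties. For fixed $\beta$, the time is polynomial in the size of the layout, $1/\lambda$ and $1/\xi$.*

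1. *If some selection covers all elements, then $\mathrm{OPT}/n\le\varphi(2\lambda(f-1))+\xi$.*
2. *If every selection misses at least a fraction $\sigma$ of the elements, then $\mathrm{OPT}/n\ge\sigma(1-b/k)-2\xi$.*

*Proof.* Take $r=\lceil(N+1)/\xi\rceil$ and $g=-\ln(2\lambda(f-1))$.

In the first case, extend the selection to one candidate per group. Assign each group block to its selected candidate, and each element block to a selected candidate that covers it. Each client has at most $f-1$ cut links, so $\mathrm{OPT}^*\le Jkr\,\varphi(2\lambda(f-1))$.

In the second case, take any ideal labeling. Each exemplar labels itself and each block has one label, so the candidates that are exemplars form a selection. The exemplar of an uncovered element is not linked to its clients, and hence is far from at least $k-b$ of them. Thus $\mathrm{OPT}^*\ge\sigma J(k-b)r$.

Now apply Lemma 1, using $M-N\le Jkr\le M$ and $N+1\le\xi M$. ∎

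### 3.2. Proof of Theorem 3

**The cover system.** By [12], there is $\sigma_0>0$ with the following property. For 3CNF formulas with three distinct variables per clause and five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\sigma_0$ of the clauses.

We apply the standard implication cycle. Replace each variable $X$ by $X_0,\dots,X_9$, add the clauses $\neg X_i\vee X_{i+1}$ with indices modulo $10$, and use $X_0,X_2,\dots,X_8$ for the five occurrences. Satisfiability is preserved, and the number of clauses grows sevenfold. If an assignment violates $q$ clauses of the new formula, setting $X=X_0$ violates at most $5q$ of the old. The gap therefore becomes $\sigma=\sigma_0/35$.

Let the candidates be the literals, the groups the complementary pairs, and the elements the clauses. Each literal lies in exactly one 2-clause and at most one 3-clause. Each 2-clause has a literal of odd index, which lies in no 3-clause. Hence each component of the literal–clause incidence graph is either a single 2-clause, or a clause $\{a_1,a_2,a_3\}$ together with three clauses $\{a_i,b_i\}$.

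**The layout.** Give each component a center in the plane $z=0$, with the centers spaced $30$ apart on a line. Let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ be horizontal unit vectors at successive counterclockwise angles of $120^\circ$, with indices modulo $3$. Let $\mathbf v_i$ be $\mathbf u_i$ turned counterclockwise by $90^\circ$. In *frame $i$*, the point $(x,y,z)_i$ lies at height $z$ and horizontal offset $x\mathbf u_i+y\mathbf v_i$ from the center. Let $H_i$ be the half-plane $\{(x,0,z)_i:x\ge0\}$.

Place $a_i$ at $(0.8,0,0)_i$ and $b_i$ at $(2.4,0,0)_i$. Each block lies on a polygonal *wire*.

- The wire of $\{a_i,b_i\}$ lies in $H_i$, with successive $(x,z)$ vertices $(1.6,0.6)$, $(1.6,3)$, $(6,3)$, $(6,-3)$, $(1.6,-3)$, $(1.6,-0.6)$. Its two ends are the clients.
- The wire of the 3-clause lies in $H_1$, with vertices $(0,0.6)$, $(0,5)$, $(8,5)$, $(8,-5)$, $(0,-5)$, $(0,-0.6)$. Its two ends are the clients.
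- The wire of the $j$-th variable, $j\ge1$, joins its two literals. From a literal at $(x,0,0)_i$ it runs to $(x,2,0)_i$, rises to height $6+2j$, and continues in direction $\mathbf v_i$ to horizontal distance $10$ from the center. The two resulting points are joined at that height by a path of polynomial length that stays at horizontal distance at least $10$ from all centers.

A component that is a single 2-clause uses only $a_1$, $b_1$ and their wires.

The two ends of each wire are sites. Remove a piece of length $0.8$ at each end. On the remaining path, greedily choose further sites that are $0.3$-separated, are $0.4$-dense, and include both of its endpoints. There are polynomially many sites, and each block is connected by steps of length at most $0.8$. So (A) holds with $\beta=0.09$. Since $0.8^2+0.6^2=1$, (B) holds.

**Separation.** We check that unlinked sites of different blocks are at distance at least $1.1$. The parts within horizontal distance $10$ of different centers are at least $10$ apart, so we work at one center.

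*Two clause wires.* The two wires in $H_1$ are nested and $1.6$ apart. In frame $i$, the 2-clause wire in $H_i$ has $x\ge1.6$, while the other half-planes have $x\le0$.

*Two variable wires.* Within horizontal distance $10$ of the center, these wires project into the six rays $\{(x,y,0)_i:y\ge0\}$ with $x\in\{0.8,2.4\}$. The rays of frame $i+1$ have first coordinate at most $-0.4$ in frame $i$, so the six rays are at least $1.2$ apart. An outer connecting path differs in height by at least $2$ from the horizontal parts of other variable wires. It is more than $6$ away from their vertical parts.

*A variable wire and a clause wire.* The top part of the variable wire is at least $3$ above every clause wire. Its vertical part, over $(x,2,0)_i$, is at distance at least $2$ from $H_i$ and $H_{i-1}$, and at least $1+\sqrt3x/2>1.6$ from $H_{i+1}$. Its remaining sites are $(x,y,0)_i$ with $y=0$ or $0.8\le y\le2$. A clause site within $1.1$ of these has $|z|\le1.1$ and horizontal distance less than $5$ from the center, so it is a client. Clients of the 2-clauses in other frames have first coordinate $-0.8$ and are too distant. The other clients are at squared distance $(x-x')^2+y^2+0.36$ with $x'\in\{0,1.6\}$. This equals $1$ for links and is at least $1.64$ otherwise.

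Finally, within its own block a client has one site at distance $0.8$, and every other site is at distance at least $1.1$. Thus (C) holds, and the layout $(2,1)$-represents the system.

**The gap.** Apply Lemma 2 with $f=3$, $\lambda\le1/8$ and $\xi=\min\{\varphi(4\lambda),\sigma/8\}$. Satisfiable formulas give $\mathrm{OPT}/n\le2\varphi(4\lambda)\le8\lambda\ln(1/\lambda)$. The others give $\mathrm{OPT}/n\ge\sigma/4=:\kappa$. Choose $\lambda_0\le1/8$ so small that the two ranges are disjoint.

If $\lambda$ is part of the input, take $\lambda=1/N$. Then $n\le N^{O(1)}$, and the gap $\kappa N/(8\ln N)$ exceeds $n^{\kappa'}$ for a constant $\kappa'>0$ and all large $N$. ∎

### 3.3. Proof of Theorem 4

**The cover system.** We use the hardness of Label Cover [15, 16]. For each $\eta>0$ there are finite alphabets $A,A'$ for which the following problem is NP-hard. The input is a bipartite graph on $U\cup V$, regular on the side $V$, with a map $\pi_{uv}:A\to A'$ on each edge. One must distinguish whether some labels satisfy $\pi_{uv}(a_u)=a'_v$ on all edges, or all labels satisfy it on at most a fraction $\eta$ of the edges.

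The following construction is the idea of [12, 13]. Fix $\ell\ge2$. The candidates are the pairs $(u,a)\in U\times A$, grouped by $u$. For each $v\in V$, each sequence $u_1,\dots,u_\ell$ of neighbors of $v$, and each map $\chi:A'\to\{1,\dots,\ell\}$, include the element
$$\{(u_i,a):\ 1\le i\le\ell,\ \chi(\pi_{u_iv}(a))=i\}.$$
It has at most $f=\ell|A|$ candidates. Labels satisfying all edges cover this element through $i=\chi(a'_v)$.

In the other case, take any selection and extend it to labels $(a_u)_{u\in U}$. Two independent neighbors of a random $v$ have equal projected labels with probability at most $\eta$. Otherwise, giving each $v$ its most frequent projection would satisfy more than a fraction $\eta$ of the edges. When all $\ell$ projections differ, a random $\chi$ leaves the element uncovered with probability $(1-1/\ell)^\ell$. So every selection misses at least a fraction $\sigma=(1-\ell^2\eta)(1-1/\ell)^\ell$ of the elements.

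**The layout.** Fix $k\ge4$, and let all vectors named below be orthonormal. Place candidate $s$ of group $\gamma$ at $\mathbf u_s+\mathbf v_\gamma$. For $i\in\mathbb Z_k$, place client $i$ of element $\omega$ at
$$\frac1f\sum_{s\in\omega}\mathbf u_s+\frac{\sqrt{f-|\omega|}}f\,\mathbf t_\omega+\mathbf w_{\omega,i}+\mathbf w_{\omega,i+1}.$$
The squared distance is $2$ between candidates of one group and between consecutive clients of one element. It is $4-1/f$ on links, and at least $4$ for all other pairs. Dividing all coordinates by $\sqrt{4-1/f}$ gives a layout with $\beta=1/(4f)$ that $(k,3)$-represents the system.

**The gap.** Choose $\ell$ and $k$, and then $\eta$, so that $\sigma(1-3/k)\ge1/e-\varepsilon/2$. These choices fix $f$. For all sufficiently small $\lambda$ we have $\varphi(2\lambda(f-1))\le\varepsilon/2$. Lemma 2 with $\xi=\varepsilon/4$ completes the proof. ∎

### 3.4. Proof of Theorem 5

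Multiway Cut asks for the least number $C$ of edges whose removal separates given terminals from each other in a multigraph. It is NP-hard to approximate within some constant greater than $1$ [17]. Under the Unique Games Conjecture it is NP-hard within any constant below $1.2325$ [7, 18]. Edge weights in these results can be replaced by polynomially many parallel edges with arbitrarily small loss. We may assume $C\ge1$.

Let the graph have $J$ edges, and measure coordinates in units of $0.8$. Vertex $i$ owns the sites $(x,2i,0)$ for integers $0\le x\le2J$. For the $j$-th edge $\{i,i'\}$, add the integer points of the path through
$$(2j,2i,0),\quad(2j,2i,4),\quad(2j,2i',4),\quad(2j,2i',0).$$
Move the site $(2j,2i,2)$ down to height $1.75$, and link it to $(2j,2i,3)$. The sites below this link belong to the block of $i$, and the rest of the path belongs to the block of $i'$. For each terminal $i$, give $(0,2i,0)$ mass $w=\lceil2\lambda gJ\rceil+1$. All other masses are $1$.

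In true distances, links have length $1$, and unlinked sites of different blocks are at least $1.6$ apart. A site of mass $w$ has one neighbor at distance $0.8$ and no other site closer than $1.6$. So this is a layout with $\beta=0.09$ and $r=1$.

A minimum multiway cut gives an ideal labeling of cost $2\lambda gC$, with the sites of mass $w$ as exemplars. Any ideal labeling that separates all terminals cuts at least $C$ links. One that does not pays at least $w>2\lambda gC$, because every site is far from all but at most one site of mass $w$. Hence $\mathrm{OPT}^*=2\lambda gC$.

For any fixed $\xi>0$, take $g=(N+1)/(2\lambda\xi)$. Lemma 1 gives $|\mathrm{OPT}/(2\lambda gK)-C|\le\xi$. Approximation ratios therefore transfer from DEC to Multiway Cut with arbitrarily small loss. ∎

## 4. CONCLUSION

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time approximation ratio for DEC has order $1/(\lambda\ln(1/\lambda))$ as $\lambda\to0$, in every dimension $d\ge3$. Under the same assumption, $1/e$ is the best cost per point that can be guaranteed, uniformly in $\lambda$ and the dimension, as the optimal cost per point tends to zero. We have not determined the leading constant of the ratio, its exact value for $\lambda\in[0.2,1]$, the complexity for $d\le2$, or whether $1/e$ remains optimal in a fixed dimension.
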